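\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\Var{\mathrm{Var}}
\def\diag{\mathrm{diag}}
\def\tr{\mathrm{tr}}

\title{$E$-optimal Dose-Escalation Designs for Arbitrary Cohort Sizes and Treatment Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In a dose-escalation study, subjects are treated in successive cohorts, and a dose becomes available only after the next lower dose has been tried. In the model with additive treatment and cohort effects, the $E$-optimal approximate designs for comparing $n$ doses with a placebo are known when there are $n$ or $n+1$ cohorts of equal size. We solve the $E$-optimality problem for any number of cohorts, any cohort sizes and any positive weights on the treatments. Equal weights correspond to all pairwise comparisons, and an infinite weight on the placebo to the comparisons with the placebo. The optimal value and an optimal design are obtained exactly by solving at most $2n-1$ equations of degree at most two, and all optimal designs are characterized. For equal cohorts we obtain closed formulas. We also find the unique extended design that lexicographically maximizes the whole spectrum of the information matrix for the comparisons with the placebo.
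\bigskip

\emph{Keywords:} dose-escalation studies; approximate designs; weighted $E$-optimality; unequal block sizes; pairwise comparisons

\section{Introduction}

When a drug is first given to humans, safety requires that its doses be introduced one at a time, in increasing order. The subjects are therefore recruited in cohorts, and the responses may differ systematically between the cohorts. \cite{Bailey09} treated such a study as a block experiment in which the early blocks cannot receive the high doses, and proposed halving designs for estimating all pairwise differences of treatments. In the same framework, optimal designs were computed numerically by \cite{HainesClark} and, using mixed integer programming, by \cite{Duarte}.

The closest analytical result is due to \cite{RH}, who considered the comparisons of $n$ doses with the placebo in $n$ or $n+1$ cohorts of equal size. By their Theorems 1 and 2, a design is $E$-optimal exactly when half of every cohort receives the placebo and the doses are equally replicated. \cite{Rosa18} proved that the same conditions characterize $E$-optimality for blocks of any sizes if there are no escalation constraints. For related exact block designs, see \cite{MajumdarNotz} and \cite{MW11}.

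The argument of \cite{RH} depends on the fact that, in their setting, the optimal value of the unconstrained problem can still be attained. This is no longer true if the late cohorts are smaller than the early ones. Even for equal cohorts, it is not true if the doses are also to be compared with each other.
\bigskip

In this paper, we solve the problem whether or not the constraints lower the optimal value. We allow arbitrary cohort sizes, any number of cohorts at each stage of the escalation, and every weighted $E$-criterion of \cite{MW10}. The main result, Theorem \ref{tMain}, gives the optimal value and an optimal design, and Theorem \ref{tAll} describes all optimal designs. For equal cohorts, Theorems \ref{tStd} and \ref{tExt} give closed formulas. In particular, they provide $E$-optimal approximate designs for Bailey's pairwise comparisons for every number of doses. Theorem \ref{tPlacebo} covers the limiting case of comparisons with the placebo and contains Theorems 1 and 2 of \cite{RH}. Theorem \ref{tLex} sharpens the latter in its original setting by optimizing all eigenvalues in turn.

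Two of our tools are adapted from other areas. The construction merges neighbouring groups of doses in the manner of the pool-adjacent-violators algorithm of \cite{Ayer}. The upper bound represents the treatments by points of a Euclidean space, as in the dual problems for Laplacian eigenvalues studied by \cite{Sun} and \cite{Goering}. The proofs do not require results from these papers.

\subsection{Notation}

We write $1_n$ for the vector of $n$ ones, $I_n$ for the identity matrix and $e_i$ for the $i$-th unit vector. The relation $A\succeq B$ means that $A-B$ is non-negative definite. For integers $a<b$, we put $(a,b]=\{a+1,\ldots,b\}$.

\section{The Model}

Treatment $0$ is the placebo and treatments $1,\ldots,n$ are the increasing doses. There are $N$ subjects in $t$ cohorts. If subject $j$ belongs to cohort $k(j)$ and receives treatment $i(j)$, the response is
$$Y_j=\mu+\tau_{i(j)}+\theta_{k(j)}+\varepsilon_j,$$
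where the effects are fixed and the errors are uncorrelated, with mean zero and variance $\sigma^2$.

Cohort $k$ has a given relative size $s_k>0$, $\sum_k s_k=1$, and a \emph{level} $d_k$, which is the highest dose permitted in it. We assume that $d_1=1$, $d_t=n$ and $d_{k+1}-d_k\in\{0,1\}$. An (approximate) \emph{design} is an array of proportions $\xi(i,k)\geq0$ such that
$$\xi(i,k)=0 \text{ for } i>d_k,\qquad \sum_i\xi(i,k)=s_k .$$
The \emph{standard} and \emph{extended} designs of \cite{Bailey09} have $s_k=1/t$ and $d_k=\min(k,n)$, with $t=n$ and $t=n+1$, respectively. We denote
$$r_i=\sum_k\xi(i,k),\qquad m(a,b]=\sum_{k:\,a<d_k\leq b}s_k .$$

With $X=(\xi(i,k))_{i,k}$, the information matrix for the treatment effects is $M(\xi)=\diag(r)-X\diag(s)^{-1}X^T$. Equivalently,
\begin{equation}\label{eForm}
x^TM(\xi)x=\sum_{k=1}^t\min_{c}\sum_{i=0}^n\xi(i,k)(x_i-c)^2 .
\end{equation}

Let $w_0,\ldots,w_n>0$ be weights expressing the interest in the treatments, and let $W_a=w_0+\cdots+w_a$. Following \cite{MW10}, we call a design \emph{$E_w$-optimal} if it maximizes the second smallest eigenvalue $\Phi_w(\xi)$ of $\diag(w)^{-1/2}M(\xi)\diag(w)^{-1/2}$; the smallest one is always zero. Such a design minimizes the maximum of $\Var(\widehat{h^T\tau})/\sum_i(h_i^2/w_i)$ over all contrasts $h^T\tau$. Equal weights give the usual $E$-criterion for all pairwise comparisons. The matrix $K=W_n\diag(w)-ww^T$ satisfies
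$$x^TKx=\sum_{i<i'}w_iw_{i'}(x_i-x_{i'})^2=W_n\min_c\sum_iw_i(x_i-c)^2,$$
and therefore
\begin{equation}\label{eCrit}
\Phi_w(\xi)=W_n\max\{\kappa \mid M(\xi)\succeq\kappa K\}.
\end{equation}

The information matrix $C(\xi)$ for $\tau_1-\tau_0,\ldots,\tau_n-\tau_0$ is $M(\xi)$ without the row and column of the placebo. Put
$$\Phi_\infty(\xi)=\max\{\lambda\mid C(\xi)\succeq\lambda\,\diag(w_1,\ldots,w_n)\}.$$
For $w_1=\cdots=w_n=1$, this is the criterion of \cite{RH}. If $x_0=0$, then $x^TKx$ lies between $w_0\sum_i w_ix_i^2$ and $W_n\sum_i w_ix_i^2$. Hence $\Phi_\infty\leq\Phi_w\leq(W_n/w_0)\Phi_\infty$, so $\Phi_\infty$ is the limit of $\Phi_w$ as $w_0\to\infty$.
\bigskip

We build designs from $n$ \emph{pieces}. Piece $j$ has a size $\ell_j>0$ and a probability vector $\pi_j$ on the treatments $0,\ldots,j$, and $\sum_j\ell_j=1$. Divide $[0,1]$ into consecutive intervals of lengths $\ell_1,\ldots,\ell_n$, and also into consecutive intervals of lengths $s_1,\ldots,s_t$. Let $o_{jk}$ be the length of the overlap of the $j$-th interval of the first division with the $k$-th interval of the second. We say that $\xi(i,k)=\sum_jo_{jk}\pi_j(i)$ is \emph{assembled} from the pieces.

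\begin{lemma}\label{lPieces}
If $\ell_1+\cdots+\ell_j\geq m(0,j]$ for all $j$, then the assembled array $\xi$ is a design and
$$x^TM(\xi)x\geq\sum_{j=1}^n\ell_j\sum_{i<i'}\pi_j(i)\pi_j(i')(x_i-x_{i'})^2\quad\text{for all }x.$$
\end{lemma}

All proofs are collected in the appendix.

\section{Weighted $E$-optimality}

\subsection{Arbitrary Cohort Sizes}

We split the doses into consecutive \emph{groups} and attach two numbers, $z$ and $\kappa$, to each group. Consider a group $(a,b]$. Let $m=m(a,b]$ and $A=\max(W_a,w_{a+1})$, and let $F$ be the number $\kappa$ of the preceding group, with $F=\infty$ if $a=0$. The group is \emph{free} if
\begin{equation}\label{eTest}
m(2W_a-W_b)\leq4FW_a^2(W_b-W_a),
\end{equation}
and then we put
\begin{equation}\label{eFree}
z=2A,\qquad\kappa=\frac{m}{4A(W_b-A)}.
\end{equation}
Otherwise the group is \emph{linked}, and we define $z$ and $\kappa$ by
\begin{equation}\label{eLinked}
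F(W_b-W_a)z^2=m(z-W_b),\quad W_b<z<2W_a,\qquad\kappa=F+\frac{m}{z^2}.
\end{equation}
There is exactly one such $z$, because $z^2/(z-W_b)$ decreases strictly from $\infty$ for $W_b<z\leq 2W_b$ and \eqref{eTest} fails.

We call the group \emph{heavy} if $w_{a+1}\geq W_a$. The first group and all heavy groups are free.
\bigskip

\noindent\textbf{Pooling procedure.} Start with an empty list. For $b=1,\ldots,n$:
\begin{enumerate}
\item Append the group $\{b\}$ and calculate its pair $(z,\kappa)$.
\item While the last group has a predecessor whose $z$ is at least as large as its own, replace the two groups by their union and calculate the pair of the union.
\end{enumerate}
At most $2n-1$ pairs are calculated. Along the final list, $z$ is strictly increasing.

For a dose $j$ in a group $(a,b]$ with the pair $(z,\kappa)$, let
$$\kappa_j=\kappa\,\frac{z-W_b}{z-W_j}\ \ (j<b),\qquad\kappa_b=\kappa,\qquad u_j=\min(z,2W_{j-1}),$$
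and define piece $j$ by
\begin{equation}\label{ePiece}
\ell_j=\frac{\kappa_jw_ju_j^2}{u_j-W_{j-1}},\qquad
\pi_j(i)=\frac{w_i}{u_j}\ \ (i<j),\qquad\pi_j(j)=1-\frac{W_{j-1}}{u_j}.
\end{equation}
Since $z\leq2A<2W_{a+1}$, we have $u_j=2W_a$ for the first dose of a heavy group and $u_j=z$ in all other cases.

\begin{lemma}\label{lPool}
Every group $(a,b]$ that arises in the procedure has $z\geq W_b$, and $z>W_b$ unless it is a heavy group with a single dose. Moreover, $\ell_{a+1}+\cdots+\ell_j\geq m(a,j]$ for $a<j\leq b$, with equality for $j=b$.
\end{lemma}

By Lemmas \ref{lPieces} and \ref{lPool}, the pieces of the final groups can be assembled into a design. We call it the \emph{pooled design} and denote it by $\xi^*$.

\begin{theorem}\label{tMain}
For any cohort sizes, levels and positive weights, the pooled design is $E_w$-optimal. The optimal value is $\Phi_w^*=W_n\kappa_n$, where $\kappa_n$ is the number $\kappa$ of the last group in the final list.
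\end{theorem}

The same procedure determines all optimal designs. Let $G_1=(a,b]$ be the last free group in the final list, and let $G_2,\ldots,G_p$ be the linked groups that follow it. Denote by $z_q$ the number $z$ of $G_q$, by $T_q$ the set of cohorts with levels in $G_q$, and by $m_q$ the total size of these cohorts. We partition the treatments into \emph{cells}:
$$B_0=\begin{cases}\{a+1\}&\text{if $G_1$ is heavy,}\\ \{0,\ldots,a\}&\text{otherwise,}\end{cases}
\qquad B_1=\{0,\ldots,b\}\setminus B_0,$$
and $B_q=G_q$ for $q\geq2$. For $q=1,\ldots,p$, let $\rho_q$ be the probability vector that gives $w_i/z_q$ to each $i\in B_0\cup\cdots\cup B_{q-1}$ and divides the rest among the treatments of $B_q$ in proportion to their weights.

\begin{theorem}\label{tAll}
A design $\xi$ is $E_w$-optimal if and only if
\begin{itemize}
\item[(a)] $\sum_{i\in B_l}\xi(i,k)=s_k\sum_{i\in B_l}\rho_q(i)$ for all $l$, $q$ and $k\in T_q$;
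\item[(b)] $\sum_{k\in T_q}\xi(i,k)=m_q\rho_q(i)$ for all $i$ and $q$;
\item[(c)] $x^TM(\xi)x\geq\Phi_w^*\sum_iw_ix_i^2$ whenever $\sum_{i\in B_l}w_ix_i=0$ for all $l$.
\end{itemize}
\end{theorem}

Conditions (a) and (b) are linear, and (c) concerns only comparisons within the cells. If all cells are singletons, then (c) is void and the optimal design is unique.

\subsection{Standard Designs}

In the rest of this section, let $w_0=\omega\geq1$ and $w_1=\cdots=w_n=1$. We call cohort $k\leq n$ a \emph{halving cohort} if half of it receives dose $k$ and the other half is divided among the treatments $0,\ldots,k-1$ in the ratio $\omega:1:\cdots:1$.

\begin{theorem}\label{tStd}
The standard design that consists of halving cohorts is $E_w$-optimal, and
$$\Phi_w^*=\frac{\omega+n}{4n(\omega+n-1)}.$$
It is the only standard design whose first $k$ cohorts form, after rescaling, an $E_w$-optimal design for the treatments $0,\ldots,k$ for every $k\leq n$.
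\end{theorem}

The second property matters because the study may be stopped early. For $\omega=1$, the design is the approximate version of the uniform halving design of \cite{Bailey09}. As $\omega\to\infty$, it tends to the Senn design, in which cohort $k$ is divided equally between the placebo and dose $k$.

\subsection{Extended Designs}

We now add $g\geq1$ unrestricted cohorts, so that $t=n+g$, $s_k=1/t$ and $d_k=\min(k,n)$.

\begin{theorem}\label{tExt}
Let $W=\omega+n$, and let $j$ be the smallest positive integer such that $j=n$ or $(j+1)(j+2g)>gW$. Then the final groups are the singletons $\{i\}$, $i\leq n-j$, and $(n-j,n]$, and the first $n-j$ cohorts of $\xi^*$ are halving cohorts. Put $V=W-j$ and $P=(V-1)(j+g)/j$. If $j=n$ or $(j+g)(V-j)(V-1)\leq jV^2$, then $\Phi_w^*=W(j+g)/(4tjV)$. Otherwise,
$$\Phi_w^*=\frac{W}{4t}\left(\frac1{V-1}+\frac{j+g}{\big(P-\sqrt{P(P-W)}\big)^2}\right).$$
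In particular, for all pairwise comparisons in extended designs ($\omega=g=1$, $n\geq2$), the integer $j$ is given by $j(j+1)\leq n+1<(j+1)(j+2)$, and
\begin{equation}\label{ePair}
\Phi_w^*=\begin{cases}
\dfrac{j+1}{4j(n+1-j)}&\text{if }n\neq j(j+3),\\[3mm]
\dfrac1{4(j+2)}\left(\dfrac1j+\dfrac1{(\sqrt{n+2}-1)^2}\right)&\text{if }n=j(j+3).
\end{cases}
\end{equation}
\end{theorem}

Thus, for pairwise comparisons, the extra cohort changes only about the last $\sqrt n$ cohorts of the pooled design. Formula \eqref{ePair} gives $t\Phi_w^*=1/4+1/(2\sqrt n)+O(1/n)$, whereas $t\Phi_w^*=1/4+1/(4n)$ for standard designs. For a fixed cohort size, increasing the number of subjects by the fraction $1/n$ therefore increases the optimal information by a fraction of about $2/\sqrt n$.

\begin{example}
Let $n=4$ and $\omega=g=1$. The final groups are singletons, with $z=2$, $4$, $6$ and $12-2\sqrt6$, and only the last one is linked. The optimal value is $(16+\sqrt6)/150\approx0.1230$, and the pooled design is shown in Table \ref{tblPair}.
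\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
$i\backslash k$&1&2&3&4&5\\ \hline
0&0.1000&0.0500&0.0333&0.0282&0.0282\\
1&0.1000&0.0500&0.0333&0.0282&0.0282\\
2&0&0.1000&0.0333&0.0282&0.0282\\
3&0&0&0.1000&0.0282&0.0282\\
4&0&0&0&0.0873&0.0873
\end{tabular}
\caption{An $E$-optimal extended design for all pairwise comparisons, $n=4$. Rows are treatments and columns are cohorts.}
\label{tblPair}
\end{table}

\section{$E$-optimality for Comparison with the Placebo}

\subsection{Arbitrary Cohort Sizes}

We return to general sizes, levels and dose weights. For the limiting criterion $\Phi_\infty$, the solution is simpler.

\begin{theorem}\label{tPlacebo}
The maximum of $\Phi_\infty$ over all designs is
$$\lambda^*=\min_{0\leq a<n}\frac{m(a,n]}{4(w_{a+1}+\cdots+w_n)}.$$
Let $a$ attain this minimum. A design is optimal if and only if
\begin{itemize}
\item[(a)] in each cohort of level above $a$, half of the subjects receive the placebo and none receives any of the doses $1,\ldots,a$;
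\item[(b)] $r_i=2\lambda^*w_i$ for all $i>a$;
\item[(c)] the leading $a\times a$ submatrix $C_a$ of $C(\xi)$ satisfies $C_a\succeq\lambda^*\diag(w_1,\ldots,w_a)$.
\end{itemize}
\end{theorem}

For unit weights, $a=0$ attains the minimum exactly when $m(b,n]\geq(n-b)/n$ for all $b<n$. Then $\lambda^*=1/(4n)$, condition (c) is void, and (a) and (b) are the conditions of \cite{RH} and \cite{Rosa18}. This case includes the standard and extended designs. For all other cohort sizes, $\lambda^*<1/(4n)$ and no design satisfies the conditions of those papers.

\subsection{Extended Designs}

For unit weights there are, in general, many $E$-optimal extended designs, and \cite{RH} selected among them numerically by a secondary criterion. The $E$-criterion itself has a natural refinement. We call a design \emph{lexicographically $E$-optimal} if it maximizes the smallest eigenvalue of $C(\xi)$, subject to this the second smallest, and so on.

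\begin{theorem}\label{tLex}
For $n\geq2$, there is exactly one lexicographically $E$-optimal extended design. It has $\xi(0,k)=1/(2(n+1))$ for all $k$ and, for $i\geq1$ and $\nu=n+1-i$,
$$\xi(i,i)=\frac{\nu}{2n(\nu+1)},\qquad\xi(i,k)=\frac1{2n\nu(\nu+1)}\quad(k>i).$$
The eigenvalues of its matrix $C(\xi)$ are, in increasing order, $1/(4n)$ and
$$\frac1{2n}-\frac{(n+1)(\nu-1)}{4n^2(\nu+1)},\qquad\nu=n,n-1,\ldots,2.$$
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{c|ccccc}
$i\backslash k$&1&2&3&4&5\\ \hline
0&1/10&1/10&1/10&1/10&1/10\\
1&1/10&1/160&1/160&1/160&1/160\\
2&0&3/32&1/96&1/96&1/96\\
3&0&0&1/12&1/48&1/48\\
4&0&0&0&1/16&1/16
\end{tabular}
\caption{The lexicographically $E$-optimal extended design, $n=4$. Rows are treatments and columns are cohorts.}
\label{tblLex}
\end{table}

Table \ref{tblLex} shows the case $n=4$. The second smallest eigenvalue in Theorem \ref{tLex} is $(n+1)/(4n^2)$. For the uniformly extended Senn design of \cite{RH}, all eigenvalues other than $1/(4n)$ equal $(n+2)/(4n(n+1))$, which is smaller. Hence the design of Theorem \ref{tLex} is also strictly better than that design under the $A$- and $D$-criteria.

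\section{Discussion}

In the setting of \cite{RH}, the escalation constraints only restrict the class of $E$-optimal designs. In general they also lower the optimal value, and Theorems \ref{tMain} and \ref{tPlacebo} give this value exactly. The pooling procedure also shows which part of the study limits the precision: enlarging the cohorts that precede the last free group cannot reduce the largest weighted variance.

Our results concern approximate designs and fixed cohort effects. If $N\xi^*$ has integer entries, it is an optimal exact design. Otherwise, $\Phi_w^*$ yields a lower bound on the efficiency of any exact design. We do not solve the exact problem in general, nor the problem of $MV$-optimal extended designs raised by \cite{RH}.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lPieces}]
Column $k$ of $\xi$ sums to $\sum_jo_{jk}=s_k$. For $j\geq2$, the interval of piece $j$ starts at or after $m(0,j-1]$, so it overlaps only cohorts of level at least $j$. Hence $\xi$ is a design. The minimum of a sum is at least the sum of the minima, so \eqref{eForm} gives
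$$x^TM(\xi)x\geq\sum_j\sum_ko_{jk}\min_c\sum_i\pi_j(i)(x_i-c)^2 .$$
Here $\sum_ko_{jk}=\ell_j$, and the minimum equals $\sum_{i<i'}\pi_j(i)\pi_j(i')(x_i-x_{i'})^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lPool}]
First consider any group $(a,b]$ with $z>W_b$, and put $\eta=\kappa(z-W_b)/(z-A)>0$. Then $\kappa_j=\eta(z-A)/(z-W_j)$, and \eqref{ePiece} yields
\begin{equation}\label{eIncr}
\ell_{a+1}=z^2(\kappa_{a+1}-\eta),\qquad\ell_j=z^2(\kappa_j-\kappa_{j-1})\quad(a+1<j\leq b).
\end{equation}
(In a heavy group, both sides of the first equation equal $4\kappa_{a+1}w_{a+1}W_a$.) Consequently,
\begin{equation}\label{eH}
\ell_{a+1}+\cdots+\ell_j=H_j(\eta,z),\quad\text{where}\quad H_j(\eta,y)=\frac{\eta y^2(W_j-A)}{y-W_j}.
\end{equation}
The function $H_j$ increases strictly in $\eta$ and decreases strictly in $y$ for $W_j<y\leq2A$. Substitution of \eqref{eFree} or \eqref{eLinked} gives $H_b(\eta,z)=m$ and, together with \eqref{eTest},
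\begin{equation}\label{eEta}
\eta=F\text{ for a linked group},\qquad\eta\leq F\text{ for a free group that is not heavy}.
\end{equation}

A heavy singleton $\{b\}$ has $z=2w_b\geq W_b$ and $\ell_b=4\kappa w_bW_{b-1}=m$. Any other singleton has $z>W_b$, and $\ell_b=m$ by \eqref{eH}. It remains to show that merging preserves the assertions.

Let $G'=(a,b]$ and $G''=(b,c]$, with pairs $(z',\kappa')$ and $(z'',\kappa'')$, $z''\leq z'$, be merged into $G=(a,c]$ with the pair $(z,\kappa)$. The groups $G$ and $G'$ have the same $A$ and $F$, and either both or neither of them is heavy. Since $z''\leq z'\leq2A<2W_b$, the group $G''$ is linked. Thus
$$W_c<z''\leq z'\leq2A .$$
It follows that $z>W_c$, whether $G$ is free or linked. Let $\eta$ and $\eta'$ belong to $G$ and $G'$, respectively. For $W_c<y\leq2A$,
$$H_c(\eta',y)=H_b(\eta',y)+\frac{\eta'(y-A)}{y-W_b}\cdot\frac{y^2(W_c-W_b)}{y-W_c}.$$
The three functions of $y$ on the right are positive and decreasing. If the first two are evaluated at $z'$ and the third at $z''$, then the first equals $m(a,b]$, the second equals $\kappa'$, and the product equals $m(b,c]$ by \eqref{eLinked}. Therefore
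\begin{equation}\label{eSandwich}
H_c(\eta',z')\leq m(a,c]=H_c(\eta,z)\leq H_c(\eta',z'').
\end{equation}

We claim that
\begin{equation}\label{eOrder}
\eta\geq\eta'\quad\text{and}\quad z''\leq z\leq z'.
\end{equation}
Suppose that $G$ is free. Then $z=2A\geq z'$, and the first inequality in \eqref{eSandwich} gives $\eta\geq\eta'$, strictly if $z>z'$. But $z>z'$ would mean that $G'$ is linked, hence not heavy, and \eqref{eEta} would give $\eta\leq F=\eta'$. Thus $z=z'$. Suppose now that $G$ is linked. Then $\eta=F\geq\eta'$ by \eqref{eEta}, and the second inequality in \eqref{eSandwich} gives $z\geq z''$. If $G'$ is free, then $z<2A=z'$. If $G'$ is linked, then $\eta'=\eta$ and the first inequality gives $z\leq z'$. This proves \eqref{eOrder}.

Let $L_j$ and $\tilde L_j$ denote $\ell_{a+1}+\cdots+\ell_j$ after and before the merger. By induction, $\tilde L_j\geq m(a,j]$, and $\tilde L_c=m(a,c]=L_c$. For $a<j\leq b$, \eqref{eOrder} gives $L_j=H_j(\eta,z)\geq H_j(\eta',z')=\tilde L_j$. For $b\leq j<c$, applying \eqref{eIncr} to $G$ and $G''$ gives
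$$\frac{L_c-L_j}{\tilde L_c-\tilde L_j}=\frac{\kappa z^2}{\kappa''(z'')^2}\cdot\frac{z''-W_j}{z-W_j}.$$
This ratio is at most one for $j=b$, and it is non-increasing in $j$ because $z\geq z''$. Hence $L_j\geq\tilde L_j\geq m(a,j]$ for all $j\in G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tMain}]
For numbers or vectors $x_0,\ldots,x_n$, put
$$D_j=\sum_{0\leq i<i'\leq j}w_iw_{i'}\lVert x_i-x_{i'}\rVert^2,\qquad D_0=0 .$$

We first show that $\Phi_w(\xi^*)\geq W_n\kappa_n$. By \eqref{ePiece}, the contribution of piece $j$ to the bound of Lemma \ref{lPieces} is
$$\frac{\kappa_jw_j}{u_j-W_{j-1}}D_{j-1}+\kappa_j(D_j-D_{j-1})
=\kappa_jD_j-\kappa_j\frac{u_j-W_j}{u_j-W_{j-1}}D_{j-1}.$$
Let $j$ belong to the final group $(a,b]$. The factor $\kappa_j(u_j-W_j)/(u_j-W_{j-1})$ equals $\kappa_{j-1}$ if $j>a+1$. If $j=a+1\geq2$, it is non-positive for a heavy group, and otherwise it equals $\eta\leq F=\kappa_{j-1}$ by \eqref{eEta}. So piece 1 contributes $\kappa_1D_1$, and piece $j\geq2$ contributes at least $\kappa_jD_j-\kappa_{j-1}D_{j-1}$. Summation gives $M(\xi^*)\succeq\kappa_nK$, and \eqref{eCrit} applies.

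For the upper bound, we use the groups $G_q=(a_{q-1},a_q]$, $q=1,\ldots,p$, and the cells defined before Theorem \ref{tAll}. Regard $\mathbb R^q$ as the span of $e_1,\ldots,e_q$ in $\mathbb R^p$. We construct points $y_0,\ldots,y_p$ and put $x_i=y_l$ for $i\in B_l$. For each $q\geq1$, the points $y_0,\ldots,y_q$ will lie on a sphere in $\mathbb R^q$ with centre $c_q$ and radius $R_q$, and
\begin{equation}\label{eInv}
\Big\lVert\sum_{i\leq a_q}w_i(x_i-c_q)\Big\rVert=R_q(z_q-W_{a_q}).
\end{equation}
Whenever $x_0,\ldots,x_j$ lie on a sphere with centre $c$ and radius $R$, we have
\begin{equation}\label{eSphere}
D_j=W_j^2R^2-\Big\lVert\sum_{i\leq j}w_i(x_i-c)\Big\rVert^2 .
\end{equation}
Thus \eqref{eInv} implies $D_{a_q}=R_q^2z_q(2W_{a_q}-z_q)>0$.

Start with $y_0=-e_1$, $y_1=e_1$, $c_1=0$ and $R_1=1$. The cell $B_0$ has total weight $A=z_1/2$, and $z_1\geq W_{a_1}$ by Lemma \ref{lPool}, so \eqref{eInv} holds. Moreover, $D_{a_1}=4A(W_{a_1}-A)$, and \eqref{eFree} gives $\kappa_{a_1}D_{a_1}=m_1R_1^2$.

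Let $q\geq2$, and write $G_q=(a,b]$ and $z=z_q$. This group is linked, so $W_a\leq z_{q-1}<z<2W_a$. The function $y(2W_a-y)$ decreases strictly for $y\geq W_a$, whence
$$R_q^2:=\frac{D_a}{z(2W_a-z)}>R_{q-1}^2 .$$
Put $c_q=c_{q-1}+(R_q^2-R_{q-1}^2)^{1/2}e_q$. The points $x_0,\ldots,x_a$ are at distance $R_q$ from $c_q$. By \eqref{eSphere}, the vector $v=\sum_{i\leq a}w_i(x_i-c_q)$ has length $R_q(z-W_a)$. Therefore
\begin{equation}\label{eY}
y_q:=c_q-\frac{v}{z-W_a}
\end{equation}
is also at distance $R_q$ from $c_q$, and $\sum_{i\leq b}w_i(x_i-c_q)=v(z-W_b)/(z-W_a)$. This proves \eqref{eInv}. From \eqref{eLinked} we have $\kappa_b(z-W_b)=\kappa_a(z-W_a)$, and so
$$\kappa_bD_b-\kappa_aD_a=R_q^2z\big[\kappa_b(2W_b-z)-\kappa_a(2W_a-z)\big]=R_q^2z^2(\kappa_b-\kappa_a)=m_qR_q^2 .$$
Adding these identities, we obtain $\sum_qm_qR_q^2=\kappa_nD_n$.

Let $\xi$ be any design and let $Y$ be the matrix with rows $x_0^T,\ldots,x_n^T$. Apply \eqref{eForm} to the columns of $Y$. Cohorts of level at most $a_0$ contribute zero, because $x_0=\cdots=x_{a_0}$. For a cohort in $T_q$, we bound the minimum by choosing $c=c_q$. This gives
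\begin{equation}\label{eUpper}
\begin{aligned}
\tr(Y^TM(\xi)Y)&=\sum_{q=1}^p\sum_{k\in T_q}\min_{c\in\mathbb R^p}\sum_i\xi(i,k)\lVert x_i-c\rVert^2\\
&\leq\sum_{q=1}^pm_qR_q^2=\kappa_n\tr(Y^TKY).
\end{aligned}
\end{equation}
As $\tr(Y^TKY)=D_n>0$, \eqref{eCrit} yields $\Phi_w(\xi)\leq W_n\kappa_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tAll}]
We keep the notation of the previous proof. For $q\geq2$, by \eqref{eY}, the $q$-th coordinate of $y_q$ is a positive multiple of that of $c_q$, and so it is non-zero. Hence $y_0,\ldots,y_p$ are affinely independent. Also $\sum_i\rho_q(i)x_i=c_q$; this is clear for $q=1$ and follows from \eqref{eY} for $q\geq2$. Equality holds in \eqref{eUpper} if and only if $\sum_i\xi(i,k)x_i=s_kc_q$ for all $q$ and $k\in T_q$. By affine independence, this is equivalent to (a).

Put $\Delta=M(\xi)-\kappa_nK$, so that $\xi$ is optimal if and only if $\Delta\succeq0$. By \eqref{eUpper}, every optimal design satisfies (a) and $\Delta Y=0$.

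We show that, under (a), the equation $\Delta Y=0$ is equivalent to (b). Under (a), the row of $M(\xi)Y$ that belongs to $i\in B_l$ is
$$\sum_{q\geq\max(l,1)}\Big(\sum_{k\in T_q}\xi(i,k)\Big)(y_l-c_q)^T .$$
The vectors $y_l-c_q$ in this sum are linearly independent: the first is non-zero, and each later one has a non-zero coordinate in which its predecessors vanish. The design $\xi^*$ is optimal, so it satisfies (a) and $M(\xi^*)Y=\kappa_nKY$. Hence $\Delta Y=0$ if and only if $\xi$ has the same totals $\sum_{k\in T_q}\xi(i,k)$ as $\xi^*$.

By Lemma \ref{lPool}, the totals of $\xi^*$ are $\sum_{j\in G_q}\ell_j\pi_j(i)$. Write $G_q=(a,b]$ and $z=z_q$. If $G_q$ is not heavy and $i\leq a$, the total is $m_qw_i/z$. If $i\in G_q$ is not the first dose of a heavy group, \eqref{ePiece} and \eqref{eIncr} give the total
$$\kappa_iw_iz+w_iz(\kappa_b-\kappa_i)=\kappa_bzw_i .$$
If $G_q$ is heavy and $i\leq a$, the total is $\ell_{a+1}w_i/(2W_a)+w_iz(\kappa_b-\kappa_{a+1})=\kappa_bzw_i$ as well. The first dose of a heavy $G_1$ forms a cell by itself. Thus the totals of $\xi^*$ are proportional to the weights within each cell, and by (a) they equal $m_q\rho_q(i)$. This proves the equivalence.

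Finally, assume (a) and (b). The vector $1_{n+1}$ and the columns of $Y$ span all vectors that are constant on the cells, and $\Delta$ annihilates these vectors. So $\Delta\succeq0$ if and only if $x^T\Delta x\geq0$ on the complementary subspace described in (c). On this subspace, $\kappa_nx^TKx=\Phi_w^*\sum_iw_ix_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tStd}]
We show by induction that the singleton $\{a+1\}$ with $m=1/t$ is free, with $z=2W_a$ and $\kappa=1/(4tW_a)$. For $a=0$, this follows from $\omega\geq1$. For $a\geq1$, we have $F=1/(4t(W_a-1))$, and \eqref{eTest} reads $(W_a-1)^2\leq W_a^2$. The numbers $z$ increase, so no groups are merged. The pieces are the halving cohorts, and Theorem \ref{tMain} gives their optimality and the optimal value.

The same argument applies to the study that consists of the first $k$ cohorts. In that study $p=1$ and $T_1=\{k\}$, so Theorem \ref{tAll}(b) forces cohort $k$ to be a halving cohort.
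\end{proof}

\begin{proof}[Proof of Theorem \ref{tExt}]
The first $n-1$ steps of the procedure are as in the previous proof. In the last step, suppose that the current last group is $(n-j,n]$ for some $j<n$, and put $V=W-j=W_{n-j}$. This group has $m=(j+g)/t$ and $F=1/(4t(V-1))$, and its predecessor has $z=2(V-1)$. By the monotonicity of $z^2/(z-W)$, the two groups are merged if and only if $Fjy^2\leq m(y-W)$ at $y=2(V-1)$. This inequality reads
$$j(V-1)\leq(j+g)(V-j-2),\quad\text{that is,}\quad(j+1)(j+2g)\leq gW .$$
Hence the procedure stops at the stated $j$. For $j<n$, condition \eqref{eTest} becomes $(j+g)(V-j)(V-1)\leq jV^2$. If it fails, $z$ is the smaller root of $z^2-4Pz+4PW=0$. The two general formulas now follow from \eqref{eFree}, \eqref{eLinked} and Theorem \ref{tMain}.

Let $\omega=g=1$ and $n\geq2$. Then $W=t=n+1$, $j<n$ and $j(j+1)\leq n+1<(j+1)(j+2)$, so $V$ is an integer with $j^2\leq V\leq(j+1)^2$. The last group is free if and only if
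$$V^2-(j+1)^2V+j(j+1)\leq0 .$$
This convex function of $V$ equals $-j$ at $V=1$ and at $V=(j+1)^2-1$, and it is positive at $V=(j+1)^2$. So the group is linked exactly when $V=(j+1)^2$, that is, when $n=j(j+3)$. In that case, $V-1=j(j+2)$ and $P=(j+1)(j+2)=W+1$. Substitution gives \eqref{ePair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tPlacebo}]
Let $\Omega=\diag(w_1,\ldots,w_n)$, let $a$ attain the minimum, and let $h\in\mathbb R^n$ be the indicator vector of $(a,n]$. Denote by $f_k$ the fraction of cohort $k$ that receives doses above $a$. Then $f_k=0$ if $d_k\leq a$, and
\begin{equation}\label{eCut}
h^TC(\xi)h=\sum_ks_kf_k(1-f_k)\leq\frac{m(a,n]}4=\lambda^*h^T\Omega h .
\end{equation}
Thus $\Phi_\infty(\xi)\leq\lambda^*$. To attain the bound, take pieces with $\pi_j(0)=\pi_j(j)=1/2$, with $\ell_j=4\lambda^*w_j$ for $j\geq2$, and with $\ell_1=1-\sum_{j\geq2}\ell_j$. By the definition of $\lambda^*$, we have $\ell_1\geq4\lambda^*w_1$ and $\sum_{j>b}\ell_j\leq m(b,n]$ for all $b<n$. Lemma \ref{lPieces} with $x_0=0$ gives $C(\xi)\succeq\lambda^*\Omega$.

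If $\xi$ is optimal, then $C(\xi)-\lambda^*\Omega\succeq0$, which implies (c). By \eqref{eCut}, it also implies that $f_k=1/2$ for $d_k>a$ and that $C(\xi)h=\lambda^*\Omega h$. The $i$-th entry of $C(\xi)h$ is $\sum_k\xi(i,k)(h_i-f_k)$. It equals $-\frac12\sum_{k:\,d_k>a}\xi(i,k)$ for $1\leq i\leq a$, and $r_i/2$ for $i>a$. This proves (a) and (b).

Conversely, under (a), the matrix $C(\xi)$ is block diagonal, with blocks for the doses in $(0,a]$ and in $(a,n]$. The first block is covered by (c). If $x$ is supported on $(a,n]$, the Cauchy--Schwarz inequality gives $(\sum_i\xi(i,k)x_i)^2\leq\frac{s_k}2\sum_i\xi(i,k)x_i^2$ for every $k$. Hence, by (b), $x^TC(\xi)x\geq\frac12\sum_ir_ix_i^2=\lambda^*x^T\Omega x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tLex}]
Put $r=1/(2n)$ and $\gamma_\nu=r\nu/(\nu+1)$. Let $\mathcal Z_\nu$ be the set of non-negative $\nu\times(\nu+1)$ matrices $Z$ with $Z_{ik}=0$ for $i>k$, row sums $r$ and column sums $\gamma_\nu$. By Theorem \ref{tPlacebo}, an extended design is $E$-optimal if and only if $Z=(\xi(i,k))_{i\geq1,k}$ belongs to $\mathcal Z_n$. In that case $C(\xi)=rI_n-(n+1)ZZ^T$, and $1_n$ is an eigenvector for the smallest eigenvalue $1/(4n)$.

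For $Z\in\mathcal Z_\nu$, the vector $1_\nu$ is an eigenvector of $ZZ^T$. Let $\Lambda(Z)$ be the non-increasing list of the eigenvalues of $ZZ^T$ on $1_\nu^\perp$, and put $\beta_\nu=r^2(\nu-1)/(\nu+1)$. We prove by induction that $\Lambda$ has a unique lexicographic minimizer in $\mathcal Z_\nu$, and that its list is $(\beta_\nu,\ldots,\beta_2)$. For $\nu=1$, the set has the single element $(r/2,r/2)$ and the list is empty.

Let $\nu\geq2$, $f=e_1-1_{\nu+1}/(\nu+1)$ and $h=e_1-1_\nu/\nu$. The first column of any $Z\in\mathcal Z_\nu$ is $\gamma_\nu e_1$, so $Zf=\gamma_\nu h$. By the Cauchy--Schwarz inequality,
$$\lVert Z^Th\rVert^2\geq\frac{(h^TZf)^2}{\lVert f\rVert^2}=\frac{\gamma_\nu^2\lVert h\rVert^4}{\lVert f\rVert^2}=\beta_\nu\lVert h\rVert^2 .$$
Equality holds if and only if $Z^Th$ is a multiple of $f$, which means that
\begin{equation}\label{eRow}
Z_{12}=\cdots=Z_{1,\nu+1}=\frac r{\nu(\nu+1)}.
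\end{equation}
If \eqref{eRow} fails, the first term of $\Lambda(Z)$ therefore exceeds $\beta_\nu$. If \eqref{eRow} holds, then $ZZ^Th=\beta_\nu h$.

Since $\gamma_\nu-r/(\nu(\nu+1))=\gamma_{\nu-1}$, deleting the first row and column maps the matrices that satisfy \eqref{eRow} bijectively onto $\mathcal Z_{\nu-1}$. Let $Z'$ be the image of $Z$. The vectors orthogonal to both $1_\nu$ and $h$ are $x=(0,x'^T)^T$ with $x'\perp1_{\nu-1}$, and they satisfy $\lVert Z^Tx\rVert=\lVert Z'^Tx'\rVert$. Thus $\Lambda(Z)$ is obtained by inserting $\beta_\nu$ into $\Lambda(Z')$. Inserting the same number into two sorted lists preserves their strict lexicographic order, and $\beta_\nu>\beta_{\nu-1}$. This completes the induction. The entries of the design are given by $Z_{11}=\gamma_\nu$ and \eqref{eRow}, and the remaining eigenvalues of $C(\xi)$ are $r-(n+1)\beta_\nu$, $\nu=n,\ldots,2$.
\end{proof}

\end{document}
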